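\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Simplified Constraints for Canonical Duality, with the Exactness Threshold of Edge-Based Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The canonical dual of the Sensor Network Localization problem contains a large semidefinite constraint. We determine what is lost when it is replaced by scaled diagonal dominance, which gives the edge-based relaxation ESDP, or by sign constraints, which give the SOCP relaxation. Consider $N$ random sensors in $[0,1]^d$, $d\ge2$, a fixed set of anchors and radio range $\rho$. The full constraint is known to be exact from $\rho\approx N^{-1/d}$ on. We prove that, up to logarithmic factors, ESDP becomes exact at $\rho\approx N^{-2/(2d+1)}$. Above this range it determines every sensor, and below it determines none. We also prove that the failure is extremely mild. Below their thresholds, both relaxations locate the interior sensors with error $\exp(-\Delta^2\log^{O(1)}N)$, where $\Delta=N\rho^d$ is the order of the mean degree, and this is both an upper and a lower bound. Relative noise of size $\alpha$ adds $O(\alpha)$ to the error of the sign-constrained problem, uniformly in $N$.

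\medskip\noindent
\textbf{Keywords} Canonical duality theory $\cdot$ Sensor Network Localization $\cdot$ Edge-based relaxation $\cdot$ Random geometric graphs $\cdot$ Monotone operators
\end{abstract}

\section{Introduction}

We study the saddle point problem
\begin{equation}\label{eq:saddle}
\min_{x\in\real^{dN}}\ \max_{\sigma\in K}\ \Xi(x,\sigma)=\sum_{i\sim j}\sigma_{ij}\left(|x_i-x_j|^2-|p_i-p_j|^2\right)-\frac12|\sigma|^2 .
\end{equation}
The points $p_i\in\real^d$ are the true positions of the nodes of a network, and the sum runs over the $m$ pairs whose distance has been measured. The position $x_i$ is unknown for the $N$ sensors, while $x_i=p_i$ for the anchors. The function $\Xi$ is the total complementarity function that canonical duality associates with the Sensor Network Localization (SNL) problem \cite{RG,L}. Its Hessian in $x$ is a matrix $G(\sigma)$, and $K$ is a closed convex cone on which $G(\sigma)\succeq0$.

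The theory prescribes the largest such cone, which is expensive to handle. Latorre \cite{L} replaced it by $K=\real^m_+$ and solved large instances with anchors only at the corners of the domain. He suggested that a comparable simplification should be possible in most applications of canonical duality. His benchmark, the edge-based relaxation ESDP of Wang, Zheng, Ye and Boyd \cite{WZYB}, is also of the form \eqref{eq:saddle}, for an intermediate cone. Shrinking $K$ never removes the true configuration from the solution set, but it may add false ones. The question is when it does, and how false they are.

For the full cone the answer is known. It gives the semidefinite relaxation of Biswas and Ye \cite{BY}, whose exactness is characterized in \cite{SY}. On random networks this relaxation is exact once the mean degree is a large multiple of $\log N$ \cite{ZSY,STZY,JM}. For the cheaper relaxations, the results we know of are structural or numerical. Tseng \cite{T} showed that the sensors determined by the second-order cone (SOCP) relaxation lie in the convex hull of the anchors, and \cite{SXG} gives fast algorithms for a relaxation of this type. Pong and Tseng \cite{PT} gave an a posteriori test for the sensors determined by ESDP, and \cite{GP} compares ESDP with sums of squares. In \cite{WZYB} ESDP is found to be accurate in experiments, although it is weaker than the full relaxation. To our knowledge, neither its exactness threshold nor the reason for this accuracy has been established. The error bounds available for shortest path methods decay only as a power of the degree \cite{KO}.

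Let $\rho$ be the radio range and let $\Delta=N\rho^d$. For a fixed set of anchors, in every dimension $d\ge2$ and up to logarithmic factors, we obtain:
\begin{itemize}
\item The exactness threshold of ESDP. The mean degree must exceed the \emph{square root} of the number of hops between anchors. Thus ESDP is polynomially weaker than the full relaxation and polynomially stronger than the sign constraints.
\item The size of the error below the threshold. For both simplifications its logarithm is of order $-\Delta^2$. A polylogarithmic degree therefore makes the error smaller than every power of $1/N$, even though no sensor is determined exactly.
\end{itemize}
The same estimates give the threshold for the sign constraints and their stability under noise. The resulting picture is the following.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Dual constraint & Relaxation & Critical $\Delta$ & Critical $\rho$\\
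\hline
$G(\sigma)\succeq0$ & SDP (known) & $1$ & $N^{-1/d}$\\
scaled diagonal dominance & ESDP & $\rho^{-1/2}$ & $N^{-2/(2d+1)}$\\
$\sigma\ge0$ & SOCP (interior sensors) & $\rho^{-1}$ & $N^{-1/(d+1)}$\\
\hline
\end{tabular}
\end{center}

The upper bounds start from a classical idea: a positive equilibrium stress makes a web of cables rigid \cite{C}. The continuum counterpart of such a stress is a positive semidefinite matrix field with zero divergence, see \cite{BMMS}. We construct an explicit field of this kind that issues from a single anchor, and we show that a random network can carry it even if it decays at a rate close to $\Delta^2$. Its form is that of a self-similar gas flow, and its role is that of the weight in a Carleman estimate. We localize it with a slowly varying metric in the sense of H\"ormander \cite{H}. The thinnest cells of this metric have the parabolic shape familiar from convex hull peeling \cite{CS}. The lower bounds come from an explicit deformation that shortens every edge.

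Section 2 identifies the solution sets of \eqref{eq:saddle} and states the results. Section 3 proves a deterministic error estimate, and Section 4 applies it to random networks. Section 5 constructs the false solutions. Section 6 contains the conclusions.

\emph{Notation.} We write $B(y,r)$ for an open ball, $B_r=B(0,r)$, and $p_{ij}=p_i-p_j$. For matrices, $X\bullet Y=\tr(X^TY)$. The symmetric part of the Jacobian of $v$ is $\nabla^sv$. A \emph{rigid field} is an affine map with $\nabla^s=0$. A map $v$ is \emph{monotone} if $(v(y)-v(y'))\cdot(y-y')\ge0$ for all $y,y'$ in its domain. The letters $c,C$ denote positive constants independent of $N$, and $f\asymp g$ means $cg\le f\le Cg$. All estimates are meant for large $N$. We write $f\ll g$ for $f=o(g)$, and ``w.h.p.'' for ``with probability tending to one''.

\section{Brief Review on the Dual Cones and Main Results}

Fix $d\ge2$ and $D=[0,1]^d$. The anchors form a fixed finite subset of $D$ whose convex hull $\calH$ has nonempty interior. The sensors $p_1,\dots,p_N$ are independent and uniform in $D$. Two nodes are adjacent if their distance is at most $\rho=\rho(N)$. Throughout we assume
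\begin{equation}\label{eq:standing}
\rho\to0,\qquad \Delta=N\rho^d\ge\log^{d+2}N .
\end{equation}
In particular the graph is connected w.h.p.

We have $G(\sigma)=2\,\Omega(\sigma)\otimes I_d$, where $h^T\Omega(\sigma)h=\sum_{i\sim j}\sigma_{ij}(h_i-h_j)^2$ for $h\in\real^N$, extended by zero to the anchors. Consider the cones
$$
K_+=\real^m_+\ \subset\ K_E=\{\sigma:\Omega(\sigma)\text{ is scaled diagonally dominant}\}\ \subset\ K_S=\{\sigma:\Omega(\sigma)\succeq0\}.
$$
Here a matrix is scaled diagonally dominant if it is a sum of positive semidefinite matrices supported on $2\times2$ principal blocks \cite{AM}. Put $g_{ij}(x)=|p_{ij}|^2-|x_i-x_j|^2$.

\begin{proposition}
The saddle points of \eqref{eq:saddle} are the pairs $(x,0)$ such that $g(x)$ lies in the dual cone $K^*$. For $K_+$ these $x$ form the set $X_+=\{x:g(x)\ge0\}$. If the graph is connected, for $K_E$ they form the set $X_E$ of all $x$ for which there are numbers $h_i\ge0$, vanishing at the anchors, with
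\begin{equation}\label{eq:esdp}
(h_i-h_j)^2\le g_{ij}(x)\le(h_i+h_j)^2\qquad\text{for all }i\sim j .
\end{equation}
\end{proposition}

\begin{proof}
At a saddle point $0=\Xi(x,0)\le\Xi(x,\sigma)\le\Xi(p,\sigma)=-|\sigma|^2/2$, so $\sigma=0$. Since $\Xi(\cdot,0)=0$, the pair $(x,0)$ is a saddle point exactly when $0$ maximizes $-\sigma\cdot g(x)-|\sigma|^2/2$ on $K$, that is, when $g(x)\in K^*$.

The cone $K_E^*$ is the closure of the set of vectors $(Z_{ii}+Z_{jj}-2Z_{ij})_{i\sim j}$, where $Z$ is symmetric, vanishes in the rows of the anchors, and has positive semidefinite $2\times2$ principal blocks. With $h_i=\sqrt{Z_{ii}}$, this set is described by \eqref{eq:esdp}. It is closed, because $h_i$ is at most the sum of $\sqrt{g}$ along a path from $i$ to an anchor.
\end{proof}

The set $X_+$ is the solution set of the SOCP relaxation. By a Schur complement, $X_E$ is the set of positions in the solutions of ESDP. Clearly $p\in X_E\subset X_+$.

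\begin{theorem}[Threshold of ESDP]\label{th:esdp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta\gg\rho^{-1/2}\log^dN$, then w.h.p.\ $X_E=\{p\}$.
\item[(b)] If $\Delta\ll(\rho\log N)^{-1/2}$, then w.h.p.\ $X_E$ contains a ball of $\real^{dN}$ of radius $\exp(-C\Delta^2\log N)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Accuracy of the sign constraints]\label{th:socp}
Let $S\subset\inter\calH$ be compact.
\begin{enumerate}
\item[(a)] W.h.p., for all $\alpha\in[0,1]$ and all $x$ such that $|x_i-x_j|\le(1+\alpha)|p_{ij}|$ on every edge,
\begin{equation}\label{eq:error}
\max_{p_i\in S}|x_i-p_i|\le C\alpha+\exp\left(-\Delta^2/\log^{2d+1}N\right).
\end{equation}
\item[(b)] If $\Delta\ll(\rho\log^2N)^{-1}$, then w.h.p.\ $X_+$ contains a ball of $\real^{dN}$ of radius $\exp(-C\Delta^2\log N)$.
\item[(c)] If $\Delta\gg\rho^{-1}\log N$, then (a) holds without the exponential term.
\end{enumerate}
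\end{theorem}

Hence, for $X=X_E$ or $X=X_+$ in the corresponding regime (b), every sensor in $S$ satisfies
$$
\exp\left(-C\Delta^2\log N\right)\le\max_{x\in X}|x_i-p_i|\le\exp\left(-\Delta^2/\log^{2d+1}N\right).
$$
Theorem \ref{th:esdp}(a) includes the sensors outside $\calH$. Theorem \ref{th:esdp}(b) applies a fortiori to every cone $K\subset K_E$, and so to every diagonal dominance condition, however it is scaled.

\begin{remark}
These results concern the solution set of the convex-concave problem \eqref{eq:saddle}. The algorithm of \cite{L} also tries to drive the multipliers of the constraint $\sigma\ge0$ to zero. At a saddle point these multipliers are, up to sign, the numbers $g_{ij}(x)$, so this additional requirement is the original non-convex system. We make no claim about the iterates of that algorithm.
\end{remark}

\section{An Error Estimate for Monotone Displacements}

Given vectors $u_i$ at the nodes, put $e_{ij}=(u_i-u_j)\cdot p_{ij}$. For $u=p-x$ we have
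\begin{equation}\label{eq:ge}
g_{ij}(x)=2e_{ij}-|u_i-u_j|^2 .
\end{equation}
Every $x\in X_+$ therefore gives a displacement with $e_{ij}\ge0$ on all edges. This section, which is deterministic, shows that such a displacement is exponentially smaller inside $\calH$ than its maximum.

\subsection{Almost Monotone Fields}

For a bounded measurable vector field $v$ let $E(O)=\min_r\|v-r\|_{L^1(O)}$, where $r$ runs over the rigid fields. We use two standard facts.

\smallskip\noindent
{\bf (F1)} A monotone map from a subset of $\real^d$ to a closed ball extends to a monotone map from $\real^d$ to the same ball. This follows from the theorem of Debrunner and Flor \cite{DF} and Zorn's lemma. The extension is continuous almost everywhere \cite{AA}.

\smallskip\noindent
{\bf (F2)} For smooth $v$ on a ball $B$ we have $E(B)\le C\|\nabla^sv\|_{L^1(B)}$. A sequence for which $\|v\|_{L^1(B)}+\|\nabla^sv\|_{L^1(B)}$ is bounded is precompact in $L^1(B)$. See \cite[Chapter II]{Te}.

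\smallskip
If $(v(y)-v(p))\cdot(y-p)\ge0$ for all $y\in B(p,r)$, integration over the half ball where $v(p)\cdot(y-p)>0$ gives
\begin{equation}\label{eq:half}
|v(p)|\le Cr^{-d}\|v\|_{L^1(B(p,r))} .
\end{equation}
We call $v$ \emph{$\delta$-monotone} on $B_R$ if there is a set $P\subset B_R$ that meets every ball of radius $\delta$ in $B_R$, such that $(v(y)-v(p))\cdot(y-p)\ge0$ for all $y\in B_R$ and $p\in P$. Adding a rigid field preserves this property.

\begin{lemma}\label{le:hull}
Let $O\subset B_R$ be open and let $F\subset\conv O$ be compact. There are $\delta,C>0$ such that $\sup_F|v|\le C\|v\|_{L^1(O)}$ whenever $v$ is $\delta$-monotone on $B_R$.
\end{lemma}

\begin{proof}
Choose $\delta$ and finitely many points $y_k$, with $B(y_k,2\delta)\subset O$, whose convex hull contains the closed $2\delta$-neighborhood of $F$. Pick $p_k\in P\cap B(y_k,\delta)$. By \eqref{eq:half}, $|v(p_k)|\le C\|v\|_{L^1(O)}$. For each $y\in F$ there is a $k$ with $\delta|v(y)|\le v(y)\cdot(p_k-y)$, and the right side is at most $v(p_k)\cdot(p_k-y)$.
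\end{proof}

For a compactly supported symmetric matrix field $\Phi$ with bounded distributional divergence, put $\langle\Phi,v\rangle=-\int v\cdot\dv\Phi$. For smooth $v$ this equals $\int\Phi\bullet\nabla^sv$.

\begin{lemma}\label{le:test}
Let $\Phi$ vanish outside $B_2$ and satisfy $0\preceq\Phi\preceq tI$ and $|\dv\Phi|\le t$. Suppose that $\Phi\succeq\theta I$ on $B_1$, with $\theta\ge0$. If $v$ is $\delta$-monotone on $B_3$ and $\delta$ is small, then
$$
\langle\Phi,v\rangle\ge c\,\theta E(B_1)-C\sqrt\delta\,tE(B_3).
$$
If $v$ is monotone on $B_3$, the last term can be omitted.
\end{lemma}

\begin{proof}
Subtract a rigid field so that $\|v\|_{L^1(B_3)}=E(B_3)=:E$. By Lemma \ref{le:hull}, $|v|\le CE$ on $B_{5/2}$. By (F1) there is a monotone map $w$ with $|w|\le CE$ that agrees with $v$ on $P\cap B_{5/2}$.

Let $n$ be a unit vector, $y\in B_2$ and $r=\sqrt\delta$. Choose $p\in P$ within $\delta$ of $y+rn$. The monotonicity inequalities for the pairs $(y,p)$ and $(p,y+2rn)$ give
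$$
v(y)\cdot n\le v(p)\cdot n+CrE\le w(y+2rn)\cdot n+2CrE .
$$
In the same way $v(y)\cdot n\ge w(y-2rn)\cdot n-2CrE$. The number $w(y)\cdot n$ also lies between $w(y-2rn)\cdot n$ and $w(y+2rn)\cdot n$. The difference of these two functions has integral at most $CrE$ over $B_2$, because they are translates of one bounded function. Hence $\|v-w\|_{L^1(B_2)}\le C\sqrt\delta E$.

A mollification $\tilde w$ of $w$ has $\nabla^s\tilde w\succeq0$, so $\langle\Phi,\tilde w\rangle\ge\theta\int_{B_1}\tr\nabla^s\tilde w\ge\theta\|\nabla^s\tilde w\|_{L^1(B_1)}$. Apply (F2), let $\tilde w\to w$, and replace $w$ by $v$, using $\theta\le t$. For the last statement, note that a monotone map is $\delta$-monotone for every $\delta$.
\end{proof}

\subsection{Key Assumptions and Statement of the Estimate}

Consider a sequence of networks in $D$ with the fixed anchors, indexed by $N$, together with vectors $u_i$ at the nodes and a number $\mu$. Let $\omega$ be the supremum of the volumes of the ellipsoids in $D$ that contain no sensor. We assume:

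\smallskip\noindent
{\bf (A1)} $\rho\to0$ and $\mu\ge1$;\smallskip\\
{\bf (A2)} $\omega\ll\rho^d\left(\rho+\mu^{-1/2}\log^{1-d}(1/\rho)\right)$;\smallskip\\
{\bf (A3)} $e_{ij}\ge0$ on every edge.

\smallskip\noindent
With $i$ running over all nodes and $a$ over the anchors, put
$$
U=\max_i|u_i|,\qquad\eps_0=\rho^{-2}e^{-\mu/3}U,\qquad\eps=\eps_0+\max_a|u_a| .
$$

\begin{theorem}\label{th:det}
Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] For every compact $S\subset\inter\calH$ we have $\max_{p_i\in S}|u_i|=O(\eps)$.
\item[(b)] Let $a$ be a vertex of $\calH$ and let $y_0\in\inter\calH$. There is $c>0$ such that $|u_i|=O(\rho^{-d}\eps)$, uniformly over the sensors within distance $c\rho$ of $[a,y_0]\setminus B(a,\rho/2)$.
\end{enumerate}
\end{theorem}

We first extend $u$ to a vector field. Call \emph{apexes} the vertices of $\calH$ and a node $p_*\in S$ that attains the maximum in (a). Cover $\real^d$ by a sequence of balls of radius $\rho/4$, starting with those centered at the apexes. The nodes in the concentric ball of radius $\rho/2$ are pairwise adjacent, so by (F1) $u$ extends from them to a monotone map bounded by $U$. Define $v(y)$ by the extension attached to the first ball that contains $y$. Then $|v|\le U$, $v(p_i)=u_i$, and
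\begin{equation}\label{eq:ext}
(v(y)-u_i)\cdot(y-p_i)\ge0\ \text{ if }|y-p_i|\le\rho/4,\qquad v\text{ is monotone on }B(o,\rho/4)\text{ for each apex }o .
\end{equation}
By (A2) we can fix a length $\lambda$ such that
\begin{equation}\label{eq:lambda}
\rho^2\le\lambda\ll\rho,\qquad\omega\ll\lambda^d\left(\lambda+\mu^{-1/2}\log^{1-d}(1/\rho)\right).
\end{equation}
We put $s_0=\sqrt{\lambda\rho}$, so that $\lambda\ll s_0\ll\rho$.

\subsection{A Stress Field Issuing from a Node}

A \emph{horn} is given by an apex $o$, a vector $f\ne0$ and an opening $\beta\in(0,1/10]$. We require that $f$ and $\beta$ do not depend on $N$, and that the \emph{end ball} $B=B(o+f,6\beta|f|)$ lies in $D$. Constants may depend on $f$ and $\beta$. After a similarity of fixed ratio we use coordinates $y=(s,z)\in\real\times\real^{d-1}$ with $o=0$ and $f=(1,0)$.

For $0<s<2$ let
$$
\Lambda(s)=\log(e^2/s),\qquad b(s)=\beta\int_0^s\left(1+\frac1{\Lambda(t)}\right)dt .
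$$
Then $\beta s\le b\le2\beta s$, $b/s\le b'\le2\beta$ and $b''=\beta/(s\Lambda^2)$. Define
$$
\zeta=\frac z{b(s)},\qquad q=\frac{|\zeta|^2}2,\qquad\tau=(1,b'\zeta),\qquad Z=|\zeta|^2I-\zeta\zeta^T .
$$
Let $W(q)=e^{-\mu(q-1)_+}$ for $q\le2$ and $W(q)=0$ for $q>2$. Put $\Pi(q)=\int_q^\infty W$ and $\eta_0=(1-q)_++1/\mu$. Direct integration gives
\begin{equation}\label{eq:Pi}
\Pi\le\eta_0W\ \text{ for all }q,\qquad\Pi\ge c\,\eta_0W\ \text{ for }q\le7/4 .
\end{equation}
The stress field is
$$
T=b^{1-d}\left[W\tau\tau^T+\frac{bb''}{d-1}\begin{pmatrix}0&0\\0&\Pi I+WZ\end{pmatrix}\right].
$$
It satisfies $\dv T=0$ in the sense of distributions. By approximation it suffices to check this for smooth $W$. We have $\tau\cdot\nabla\zeta=0$ and $\dv\tau=(d-1)b'/b$. Hence $b^{1-d}W\tau$ has zero divergence, and the first term of $T$ has divergence $b^{1-d}W\,(0,b''\zeta)$. The second term cancels it, because $\dv_\zeta(\Pi I)=-W\zeta$ and $\dv_\zeta(WZ)=-(d-2)W\zeta$.

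To each point $y$ we attach a frame $M=M_y$ adapted to $T$. With $\xi=(\xi_0,\xi')\in\real\times\real^{d-1}$, set
$$
\ell=\lambda\sqrt{b''/b},\qquad\eta=\eta_0+\ell^2,\qquad A=(\eta I+Z)^{1/2},\qquad M\xi=\lambda\xi_0\tau+(0,b\ell A\xi').
$$
Since $(b\ell)^2=\lambda^2bb''$ and $\Pi\le\eta W$, we have
\begin{equation}\label{eq:ell}
\frac{\Pi}{(d-1)\eta}\,MM^T\preceq\lambda^2b^{d-1}T\preceq W\,MM^T .
\end{equation}
Let $Q(y,R)=y+M_yB_R$ and $\calT=\{s_0\le s\le1,\ q\le2\}$. On $\calT$ we have $\ell\asymp\lambda/(s\Lambda)=o(1)$ and $b\ell\asymp\lambda/\Lambda$. The matrix $A$ has eigenvalue $\sqrt\eta$ in the direction of $\zeta$, and its other eigenvalues equal $(\eta+2q)^{1/2}\asymp1$. Therefore
\begin{equation}\label{eq:det}
\|M\|\le C\lambda,\qquad\det M\asymp\lambda^d\Lambda^{1-d}\sqrt\eta .
\end{equation}

\begin{lemma}\label{le:frame}
Fix $R$. The following hold uniformly for $y\in\calT$ and $\bar y=y+M\xi$ with $|\xi|\le R$. Bars denote values at $\bar y$, and the constants depend on $R$.
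\begin{enumerate}
\item[(a)] $\bar\ell=(1+o(1))\ell$, and
\begin{equation}\label{eq:q}
\bar q-q=-q\ell^2\xi_0^2+\ell\sqrt\eta\,\zeta\cdot\xi'+\tfrac12\ell^2|A\xi'|^2+o(\ell\sqrt\eta).
\end{equation}
In particular $|\bar q-q|\le C\ell\sqrt\eta$.
\item[(b)] $\bar\eta\asymp\eta$, and $\|M^{-1}\bar M\|+\|\bar M^{-1}M\|\le C$.
\item[(c)] The field $v_y(\xi)=M^Tv(y+M\xi)$ is $o(1)$-monotone on $B_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\bar s-s|\le R\lambda\ll s$, the quantities $b,b'',\Lambda,\ell$ change by factors $1+o(1)$. We have $\bar z=(b+\lambda\xi_0b')\zeta+b\ell A\xi'$. Taylor's formula for $b(\bar s)$ gives, with scalar error terms,
$$
\bar\zeta-\zeta=-\left(\tfrac12+o(1)\right)\ell^2\xi_0^2\,\zeta+(1+o(1))\,\ell A\xi' .
$$
This yields (a), because $A\zeta=\sqrt\eta\,\zeta$ and $\ell\le\sqrt\eta$. It also shows that $|\bar\zeta-\zeta|+|A^{-1}(\bar\zeta-\zeta)|\le C\ell$.

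Next, $|\bar\eta_0-\eta_0|\le C\ell\sqrt\eta\le\eta/2+C\ell^2$, which gives $\bar\eta\asymp\eta$. For $w\in\real^{d-1}$,
$$
|\bar Aw|^2=\bar\eta|w|^2+|\bar\zeta\wedge w|^2\le C\eta|w|^2+2|\zeta\wedge w|^2\le C|Aw|^2 .
$$
So $A^{-1}\bar A$ is bounded, and so are the last $d-1$ columns of $M^{-1}\bar M$. The first column is
$$
\Big(1,\ \frac{\lambda}{b\ell}A^{-1}\big[b'(\bar s)(\bar\zeta-\zeta)+(b'(\bar s)-b'(s))\zeta\big]\Big),
$$
and its norm is at most $1+C\lambda/s+C\ell/\sqrt\eta\le C$. The determinants are comparable by \eqref{eq:det}, so the inverse is bounded too. This proves (b).

The ellipsoid $Q(y,R)$ has diameter $o(\rho)$. It lies in $\{0<s\le1+\beta,\ |z|\le5\beta s\}$, which is contained in $\conv(\{o\}\cup B)\subset D$. By \eqref{eq:det},
$$
\det M\ge c\lambda^d\left(\mu^{-1/2}\Lambda^{1-d}+\frac{\lambda}{s\Lambda^d}\right).
$$
Here $s\Lambda^d\le C$ and $\Lambda\le C\log(1/\rho)$, so $\det M\gg\omega$ by \eqref{eq:lambda}. Hence the preimages of the sensors are $o(1)$-dense in $B_R$. Now (c) follows from \eqref{eq:ext}, since the change of variables preserves the products $(v(y')-v(y''))\cdot(y'-y'')$.
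\end{proof}

We cut off $T$ at both ends with the Lipschitz function
$$
\chi(s)=\min\{1,(s/s_0-1)_+\}\cdot\min\{1,(1-s)_+^3/\beta^3\}.
$$
Let $\pi$ be the probability measure on $\{1-\beta<s<1\}$ with density proportional to $|\chi'|b^{1-d}W$. The normalizing factor is $\int W\,d\zeta\asymp1$. The measure $\pi$ is supported in $B$, and its density is at most $C_d\beta^{-d}$, where $C_d$ depends only on $d$. Moreover $\int\tau\,d\pi=(1,0)$, and $|\tau-(1,0)|\le4\beta$ on the support of $\pi$. Put
$$
J=\int\tau\cdot(v-u_o)\,d\pi,\qquad Y=\|v-u_o\|_{L^1(B)},
$$
and let $\calC=\{0<s<1-\beta,\ |z|<\beta s\}$ and $\calC_N=\calC\cap\{s>4s_0\}$.

\begin{lemma}\label{le:horn}
For every horn:
\begin{enumerate}
\item[(a)] $J\ge-o(1)Y-C\eps_0$;
\item[(b)] $\|v-u_o\|_{L^1(\calC_N)}\le C(Y+\eps_0)$;
\item[(c)] if $Y+\eps_0$ is bounded, the sequence $v-u_o$ is precompact in $L^1_{\rm loc}(\calC)$.
\end{enumerate}
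\end{lemma}

\begin{proof}
Subtracting a constant, we assume $u_o=0$. This at most doubles $U$.

\emph{Step 1: the ends.} We have $\langle\chi T,v\rangle=-\int\chi'b^{1-d}W\,\tau\cdot v$. For $s\le2s_0$ write
$$
\tau=\frac{(s,z)}s+\left(\frac{b'}b-\frac1s\right)(0,z).
$$
By \eqref{eq:ext}, $v$ is monotone on a ball that contains this part of $\calT$ and the origin. So $v(s,z)\cdot(s,z)\ge0$ and $(v(s,z)-v(s,-z))\cdot(0,z)\ge0$. As $W$ is even in $z$, we get $\int W\tau\cdot v\,dz\ge0$. Since $\chi'\ge0$ there,
\begin{equation}\label{eq:ends}
\langle\chi T,v\rangle\le J\int W\,d\zeta .
\end{equation}

\emph{Step 2: localization.} Take a maximal family of points $y_k\in\calT$ for which the sets $Q(y_k,c_0)$ are disjoint, and write $Q_k(R)=Q(y_k,R)$. If the constant $c_0$ is small, Lemma \ref{le:frame}(b) shows that the sets $Q_k(1/2)$ cover $\calT$. By comparison of volumes, for fixed $R$ each $Q_k(R)$ meets boundedly many $Q_l(R)$. Normalizing affine copies of one bump function, we obtain a smooth partition of unity $\psi_k$ on $\bigcup_kQ_k(1)$ such that $\psi_k$ vanishes outside $Q_k(2)$, $\psi_k\ge c$ on $Q_k(1)$, and $|M_k^T\nabla\psi_k|\le C$.

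Let $E_k$ be the functional $E$ of the field $v_{y_k}$, and let $\gamma_k$ be the value of $\lambda^{-2}b^{1-d}\det M$ at $y_k$. Put
$$
t_k=\gamma_k\sup_{Q_k(2)}(\chi+\lambda|\chi'|)W,\qquad\theta_k=\gamma_k\inf_{Q_k(1)}\frac{\chi\Pi}\eta,\qquad\calE=\sum_k\theta_kE_k(B_1).
$$
The pairing $\langle\Phi,v\rangle$ is unchanged if we pass to the variable $\xi$ and replace $v$ by $v_{y_k}$ and $\Phi$ by $\det M_k\cdot M_k^{-1}\Phi M_k^{-T}$. This change also maps rigid fields to rigid fields. We apply it to $\Phi=\psi_k\chi T$. Its divergence is $T\nabla(\psi_k\chi)$, so no derivative of $W$ appears. By \eqref{eq:ell} and Lemmas \ref{le:test} and \ref{le:frame},
$$
\langle\psi_k\chi T,v\rangle\ge c\,\theta_kE_k(B_1)-o(1)\,t_kE_k(B_3).
$$
The last term is absent when $s_k\le3s_0$, since $v$ is then monotone on $Q_k(3)$. Summing and using \eqref{eq:ends},
\begin{equation}\label{eq:sum}
c\,\calE\le J\int W\,d\zeta+o(1)\sum_{s_k>3s_0}t_kE_k(B_3).
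\end{equation}
Two groups of terms are handled by the crude bound $\gamma_kE_k(B_3)\le C\lambda^{-1}\int_{Q_k(3)}b^{1-d}|v|$.
\begin{itemize}
\item If $q_k\ge3/2$, then $W\le e^{-\mu/3}$ on $Q_k(2)$. These terms add up to at most $C\lambda^{-1}e^{-\mu/3}U\le C\eps_0$.
\item If $s_k\ge1-\sqrt\lambda$, then $\chi+\lambda|\chi'|\le C\lambda^{3/2}$ on $Q_k(2)$, and $Q_k(3)\subset B$. These terms add up to at most $C\sqrt\lambda\,Y$.
\end{itemize}
We call the remaining indices, those with $3s_0<s_k<1-\sqrt\lambda$ and $q_k<3/2$, \emph{regular}.

\emph{Step 3: the regular terms.} We claim that
\begin{equation}\label{eq:regular}
\sum_{k\text{ regular}}t_kE_k(B_3)\le C\calE .
\end{equation}
Fix a regular $k$. In this step $q,\ell,\eta,\eta_0,\zeta$ without an argument are the values at $y_k$. For fixed $R$ we have $Q_k(R)\subset\calT\cap\{q<7/4\}$, and $\chi$ changes on $Q_k(R)$ by a factor $1+o(1)$. We shall find a connected open set $O$, equal to one of two fixed bounded sets up to a rotation, such that
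\begin{equation}\label{eq:goal}
E_k(B_3)\le CE_k(O),\qquad\theta_l\ge c\,t_k\ \text{ whenever }Q_l(1)\text{ meets }y_k+M_kO .
\end{equation}

This suffices. Indeed, the sets $Q_l(1/2)$ that meet $y_k+M_kO$ are bounded in number, cover it, and have a connected intersection graph. If two of them intersect, the corresponding sets $Q_l(1)$ share a ball of radius $c$ in the frame $M_k$. The rigid fields that realize the two values $E_l(B_1)$ differ on this ball, in $L^1$, by at most $C$ times the sum of these values. Being affine, they satisfy the same bound on $O$. Chaining gives $E_k(O)\le C\sum_lE_l(B_1)$, so $t_kE_k(B_3)\le C\sum_l\theta_lE_l(B_1)$. Each $l$ is used by boundedly many $k$, and \eqref{eq:regular} follows.

To prove \eqref{eq:goal} we distinguish two cases, according to a small constant $c_1$.

Suppose that $\ell^2\le c_1\eta_0$, and take $O=B_3$. The sets $Q_l(1)$ that meet $Q_k(3)$ lie in $Q_k(R_1)$, with $R_1$ independent of $c_1$. By Lemma \ref{le:frame}(a) we can fix $c_1$ so that $|\bar q-q|\le\eta_0/2$ on $Q_k(R_1)$. On this set $\eta_0$, $\eta$ and $W$ then vary by bounded factors, and $\eta\asymp\eta_0$. Now \eqref{eq:goal} follows from \eqref{eq:Pi}.

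Suppose instead that $\ell^2>c_1\eta_0$. In this case $T$ may be degenerate on $Q_k(3)$, and we surround this cell with deeper points, using the convexity of $b$. We have $\eta\asymp\ell^2=o(1)$, so $q\ge1-o(1)$. Write $\xi'=\xi_1\zeta/|\zeta|+\xi_\perp$ with $\xi_\perp\perp\zeta$. Then \eqref{eq:q} reads
\begin{equation}\label{eq:parab}
(\bar q-q)/\ell^2=-q\xi_0^2+\vartheta\xi_1+q|\xi_\perp|^2+o(1),\qquad\vartheta=|\zeta|\sqrt\eta/\ell\in[1,C].
\end{equation}
For a constant $R\ge4$ take the U-shaped set
$$
O=\{|\xi_0|<R+1,\ -R-1<\xi_1<4,\ |\xi_\perp|<4\}\cap\{|\xi_0|>R\ \text{ or }\ \xi_1<-R\}.
$$
It is connected, and its convex hull contains the closure of $B_3$. Lemmas \ref{le:hull} and \ref{le:frame}(c) give the first inequality in \eqref{eq:goal}.

Let $y^1\in Q_l(1)\cap(y_k+M_kO)$ and put $X=q-q(y^1)$. By \eqref{eq:parab}, $X\ge(R-25)\ell^2$. By Lemma \ref{le:frame}, applied at $y_l$ with radius $1$, every $y^2\in Q_l(1)$ satisfies
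$$
q(y^2)\le q-X+C\ell\sqrt{\eta(y^1)}\le q-X+C\ell\sqrt{X+C\ell^2}.
$$
Also $q_*:=\inf_{Q_k(2)}\bar q\ge q-C\ell^2$. The constants in these two bounds do not depend on $R$. We can therefore fix $R$ so large that $q(y^2)\le q_*-\ell^2$. Since $W$ is nonincreasing, at $y^2$ we have $\Pi\ge\ell^2W(q_*)$. By \eqref{eq:Pi} we also have $\Pi\ge c\,\eta_0(y^2)W(q_*)$. Thus $\Pi/\eta\ge cW(q_*)$ on $Q_l(1)$, which is the second inequality in \eqref{eq:goal}.

By \eqref{eq:regular} the regular terms in \eqref{eq:sum} can be absorbed on the left, and
$$
0\le c\,\calE\le J\int W\,d\zeta+o(1)Y+C\eps_0 .
$$
This proves (a). As $|J|\le CY$, it also gives $\calE\le C(Y+\eps_0)$.

\emph{Step 4: from $\calE$ to norms.} If $Q_k(2)$ meets $\calC_N$, then $k$ is regular, $t_k\ge\gamma_k$ and $\eta(y_k)\asymp1$. Hence $c/\lambda\le\|M_k^{-1}\|\le C\Lambda(s_k)/\lambda$. Let $r_k$ be the rigid field, in the original variables, that realizes $E_k(B_3)$. Since $b^{d-1}\Lambda^2\le C$,
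$$
t_kE_k(B_3)\ge\frac{b(s_k)^{1-d}}{\lambda^2\|M_k^{-1}\|}\,\|v-r_k\|_{L^1(Q_k(3))}\ge c\,\|M_k^{-1}\|\,\|v-r_k\|_{L^1(Q_k(3))} .
$$
The field $\hat v=\sum_k\psi_kr_k$ is smooth on $\calC_N$, and $\nabla^s\hat v$ is the symmetric part of $\sum_k(r_k-v)\nabla\psi_k^T$. So \eqref{eq:regular} gives
\begin{equation}\label{eq:hat}
\|v-\hat v\|_{L^1(\calC_N)}\le C\lambda\calE,\qquad\|\nabla^s\hat v\|_{L^1(\calC_N)}\le C\calE .
\end{equation}
Let $B'=B((1-2\beta,0),\beta/2)\subset B\cap\calC_N$. The set $\calC_N$ is convex, so for $y\in\calC_N$,
$$
|\hat v(y)|\le C\int_{B'}|\hat v(y)\cdot(y-y')|\,dy'\le C\|\hat v\|_{L^1(B')}+C\int_{B'}\int_0^1|\nabla^s\hat v(ty+(1-t)y')|\,dt\,dy' .
$$
Integrate over $y\in\calC_N$, changing variables in $y$ for $t\ge1/2$ and in $y'$ for $t<1/2$. The last term contributes at most $C\|\nabla^s\hat v\|_{L^1(\calC_N)}$. With \eqref{eq:hat} this proves (b). Statement (c) follows from (b), \eqref{eq:hat} and (F2).
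\end{proof}

\subsection{Proof of Theorem \ref{th:det}}

We first show that
\begin{equation}\label{eq:L1}
\|v\|_{L^1(B^0)}=O(\eps)\quad\text{for every ball $B^0$ with closure in }\inter\calH .
\end{equation}
Suppose not. The assumptions are invariant under multiplication of $u$ by a positive number. So along a subsequence we may assume that $\|v\|_{L^1(B^0)}=1$ and $\eps\to0$.

Call $y\in\inter\calH$ \emph{good} if the sequence $v$ is bounded in $L^1$ on a neighborhood of $y$. Let $y$ be good and let $a$ be a vertex of $\calH$. Apply Lemma \ref{le:horn}(c) to the horns with apex $a$, vector $y-a$ and small opening. It shows that $v$ is precompact in $L^1$ near each point of the open segment $(a,y)$. In particular these points are good.

Every point of $\inter\calH$ is a convex combination, with positive coefficients, of the center of $B^0$ and all the vertices of $\calH$. It is therefore reached from that center by finitely many such moves. Passing to a subsequence, we obtain $v\to v_\infty$ in $L^1_{\rm loc}(\inter\calH)$ with $\|v_\infty\|_{L^1(B^0)}=1$. We may also assume that $\mu$ converges in $[1,\infty]$. Then, for each horn, the densities of $\pi$ converge boundedly to the density of a probability measure $\pi_\infty$.

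Let $y$ be a Lebesgue point of $v_\infty$ and let $a$ be a vertex. Since $u_a\to0$, Lemma \ref{le:horn}(a) gives $\int\tau\cdot v_\infty\,d\pi_\infty\ge0$ for the horns from $a$ to $y$ with small opening $\beta$. Let $\beta\to0$. The bounds on $\pi$ and $\tau$ stated before that lemma yield
$$
v_\infty(y)\cdot(y-a)\ge0\quad\text{for every vertex }a .
$$
As $y\in\inter\calH$, this forces $v_\infty(y)=0$. Thus $v_\infty=0$ almost everywhere, a contradiction. This proves \eqref{eq:L1}.

For (a), use the $2d$ horns with apex $p_*$, opening $1/10$, and vectors of a small fixed length in the positive and negative coordinate directions. Their end balls lie in a fixed compact subset of $\inter\calH$. For each of these directions $n$, Lemma \ref{le:horn}(a) and \eqref{eq:L1} give $u_*\cdot n\le C\eps+o(1)|u_*|$. Hence $|u_*|=O(\eps)$.

For (b), the half of the segment that contains $y_0$ is covered by (a). For the other half take a horn from $a$ to $y_0$ with small opening. Lemma \ref{le:horn}(b) and \eqref{eq:L1} give $\|v\|_{L^1(\calC_N)}=O(\eps)$. If $c$ is small, the sensors in question satisfy $B(p_i,c\rho)\subset\calC_N$, and \eqref{eq:half} applies. \qed

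\section{Exactness and Accuracy on Random Networks}

Ellipsoids have finite VC dimension. By the $\eps$-net theorem \cite{HW}, w.h.p.
\begin{equation}\label{eq:net}
\omega\le C\,\frac{\log N}N=C\rho^d\,\frac{\log N}\Delta .
\end{equation}
Since $\log(1/\rho)\le\log N$, on this event (A2) holds if
\begin{equation}\label{eq:suff}
\mu\ll\Delta^2/\log^{2d}N\qquad\text{or}\qquad\Delta\gg\rho^{-1}\log N .
\end{equation}
Theorem \ref{th:det} applies to every sequence of networks satisfying \eqref{eq:net} and of displacements satisfying (A3). Its constants are therefore uniform over them, since otherwise one could select a sequence that violates the theorem. In the second case of \eqref{eq:suff} they are also uniform in $\mu$.

\begin{proof}[Proof of Theorem \ref{th:socp}(a) and (c)]
Put $u_i=(1+\alpha)p_i-x_i$. Then
$$
e_{ij}=(1+\alpha)|p_{ij}|^2-(x_i-x_j)\cdot p_{ij}\ge0,
$$
and $|u_a|\le\sqrt d\,\alpha$ at the anchors. The graph is connected, so $U\le CN$. Theorem \ref{th:det}(a) gives
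$$
\max_{p_i\in S}|x_i-p_i|\le C\alpha+CN\rho^{-2}e^{-\mu/3}.
$$
For (a) take $\mu=4\Delta^2/\log^{2d+1}N$. By \eqref{eq:standing} we have $\mu\ge\log^3N$, so the last term is at most $e^{-\mu/4}$. Under the hypothesis of (c), $\mu$ is arbitrary, and we let it tend to infinity.
\end{proof}

For ESDP we play two estimates against each other. Theorem \ref{th:det} says that the error in the center is at most about $e^{-\mu/3}$ times the largest error. The upper inequality in \eqref{eq:esdp} will show that the error grows by at most a constant factor per hop. When $\mu\gg1/\rho$, these are compatible only if the error is zero.

\begin{proof}[Proof of Theorem \ref{th:esdp}(a)]
Take $\mu=\rho^{-1/2}\Delta/\log^dN$. Then $1/\rho\ll\mu\ll\Delta^2/\log^{2d}N$. Let $x$ and $h$ satisfy \eqref{eq:esdp}, and put $u=p-x$ and $\nu_i=|u_i|+h_i^2/\rho$. Divide $D$ into equal cubes with diameter between $\rho/4$ and $\rho/2$. Since $\omega\ll\rho^d$, each cube contains $d+1$ sensors that span a simplex of inradius at least $c\rho$.

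\emph{A cube with small error.} Here $\eps=\rho^{-2}e^{-\mu/3}U$. Fix $y_0\in\inter\calH$ and a vertex $a$ of $\calH$. Choose sensors close to points of $[a,y_0]$ spaced $\rho/2$ apart, and consider the cube that contains the last of them. By Theorem \ref{th:det}, every sensor of this cube is joined to $a$ by a path of $O(1/\rho)$ edges along which $|u_i|\le C\rho^{-d}\eps$. On these edges, \eqref{eq:esdp} and \eqref{eq:ge} give $(h_i-h_j)^2\le2e_{ij}\le C\rho^{1-d}\eps$. Since $h_a=0$, all sensors of this cube satisfy $\nu_i\le C\rho^{-d-2}\eps$.

\emph{Propagation.} Suppose that $\nu_j\le\nu$ for all sensors of some cube, and let $i$ be a sensor in a cube sharing a facet with it. We claim that $\nu_i\le C\nu$. Let $j$ run over the simplex in the first cube. These sensors are adjacent to $i$, so $|u_i-u_j|\le2\rho$ and $|h_i-h_j|\le\rho$. This proves the claim if $\nu\ge\rho$.

If $\nu<\rho$, write \eqref{eq:esdp} as $|g_{ij}-h_i^2-h_j^2|\le2h_ih_j$. With \eqref{eq:ge} we obtain
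\begin{equation}\label{eq:later}
\left|2u_i\cdot p_{ij}-|u_i|^2-h_i^2\right|\le C\rho\nu+2h_i\sqrt{\rho\nu}.
\end{equation}
The barycentric coordinates of $p_i$ with respect to the simplex are bounded and add up to one. Combining the expressions in \eqref{eq:later} with these coefficients removes the first term. We get $h_i^2\le C\rho\nu+Ch_i\sqrt{\rho\nu}$, so $h_i^2\le C\rho\nu$. Taking differences in \eqref{eq:later} now gives $|u_i\cdot(p_j-p_{j'})|\le C\rho\nu$ for all $j,j'$, so $|u_i|\le C\nu$. The claim follows.

Every cube is reached in $O(1/\rho)$ steps. Therefore
$$
U\le e^{C/\rho}\rho^{-d-4}e^{-\mu/3}\,U .
$$
The factor on the right tends to zero, so $U=0$.
\end{proof}

\section{False Solutions Below the Thresholds}

We now construct a displacement that vanishes at the anchors and has $e_{ij}>0$ on every edge. The gradient of $e^{\mu\phi}$ is monotone on all edges except those nearly tangent to a level set of $\phi$. When $\mu$ is somewhat larger than $\Delta^2$, the exceptional edges form small clusters, which can be corrected one at a time.

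\begin{proof}[Proof of Theorem \ref{th:socp}(b)]
Fix $r>0$ such that the balls $B(a,3r)$ around the anchors are disjoint. Let $n$ be one of the $2d$ signed coordinate vectors. Since $d\ge2$, there is a smooth path $\Theta(t)$ in $SO(d)$ such that $\Theta(t)n$ is the first coordinate vector for $t\le r$, and $\Theta(t)=I$ for $t\ge2r$. Define a diffeomorphism of $\real^d$ by $y\mapsto a+\Theta(|y-a|)(y-a)$ on each $B(a,3r)$, and by the identity elsewhere. Let $\phi_n$ be its first coordinate. Then $|\nabla\phi_n|\asymp1$, the Hessian of $\phi_n$ is bounded, and
$$
\phi_n(y)=a_1+n\cdot(y-a)\quad\text{on }B(a,r),
$$
where $a_1$ is the first coordinate of $a$.

\emph{Clusters.} Fix $n$, and write $\phi=\phi_n$ and $f_{ij}=|\phi(p_i)-\phi(p_j)|$. Let $\theta=c_2/\Delta$. Call an edge between two sensors \emph{flat} if $f_{ij}\le\theta\rho$, and call the components of the graph of flat edges \emph{clusters}. A uniform sensor forms a flat edge with a given point with probability at most $C\theta\rho^d$. So the expected number of flat trees on $k$ sensors is at most
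$$
\binom Nk k^{k-2}(C\theta\rho^d)^{k-1}\le eN(eCc_2)^{k-1}.
$$
Fix $c_2$ with $eCc_2\le e^{-2}$. Then w.h.p., for all $n$, every cluster has at most $\log N$ sensors. By a union bound, w.h.p.\ all distances between nodes are at least $N^{-2}$, and all angles $\angle p_iap_j$ between two sensors, seen from an anchor, lie in $[N^{-3},\pi-N^{-3}]$. We work on these events.

Let $\mu=K_2\theta^{-2}\log N\asymp\Delta^2\log N$, where the constant $K_2\ge1$ is chosen below. The hypothesis $\Delta\rho\log^2N\to0$ gives
\begin{equation}\label{eq:small}
\mu\theta\rho\log N\to0,\qquad\rho\ll\theta,\qquad\mu\rho^2\to0,\qquad\rho\log N\to0 .
\end{equation}
In particular, $\mu\phi$ varies by $o(1)$ on a cluster together with the edges between its sensors. Along any edge, $\mu\phi$ differs from its linear interpolant by $o(1)$.

\emph{The displacement.} Call a cluster \emph{corrected} if it is not contained in one of the balls $B(a,r)$. Choose a sensor $\hat p$ in each corrected cluster, and for $i$ in that cluster put
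$$
w_i=K_1\mu^{-1}e^{\mu\phi(\hat p)}(p_i-\hat p).
$$
Put $w_i=0$ at all other nodes. Clusters have diameter $o(1)$, so $w_i=0$ on each $B(a,r/2)$. In all cases $|w_i|\le2(K_1/K_2)\theta^2\rho\,e^{\mu\phi(p_i)}$. Define
$$
u_i^n=\mu^{-1}e^{\mu\phi(p_i)}\nabla\phi(p_i)+w_i .
$$
With integrals taken along the segment $p_j+tp_{ij}$, let $F_{ij}=\int_0^1e^{\mu\phi}dt$. Then
$$
e^n_{ij}:=(u_i^n-u_j^n)\cdot p_{ij}=\int_0^1e^{\mu\phi}\left[(\nabla\phi\cdot p_{ij})^2+\mu^{-1}p_{ij}^T\nabla^2\phi\,p_{ij}\right]dt+(w_i-w_j)\cdot p_{ij},
$$
and $|\nabla\phi\cdot p_{ij}|=f_{ij}+O(|p_{ij}|^2)$. There are three kinds of edges.
\begin{itemize}
\item The edge ends at an anchor, or joins two sensors of an uncorrected cluster. Then $\phi$ is affine on it, and $e^n_{ij}=F_{ij}f_{ij}^2$.
\item The edge joins two sensors of a corrected cluster. Then the last term equals $(K_1+o(1))\mu^{-1}F_{ij}|p_{ij}|^2$. As $|p_{ij}|^4\ll\mu^{-1}|p_{ij}|^2$, we can fix $K_1$, depending only on the Hessian bound, so that $e^n_{ij}\ge F_{ij}(f_{ij}^2/2+\mu^{-1}|p_{ij}|^2)$.
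\item The edge joins different clusters. Then $f_{ij}>\theta\rho$, so $\rho^2\ll f_{ij}$ and $\mu^{-1}\rho^2\ll f_{ij}^2$. The integral therefore equals $(1+o(1))F_{ij}f_{ij}^2$. At both ends of the edge $e^{\mu\phi}\le2(1+\mu f_{ij})F_{ij}$. So the last term is bounded in absolute value by
$$
8(K_1/K_2)\theta^2\rho^2(1+\mu f_{ij})F_{ij}\le8(K_1/K_2)(1+\mu\theta\rho)F_{ij}f_{ij}^2 .
$$
We fix $K_2$ so large that $e^n_{ij}\ge F_{ij}f_{ij}^2/2$.
\end{itemize}
In all cases
\begin{equation}\label{eq:en}
\tfrac12F_{ij}f_{ij}^2\le e_{ij}^n\le CF_{ij}\rho^2 .
\end{equation}
Moreover $e^n_{ij}\ge\mu^{-1}F_{ij}|p_{ij}|^2$, unless the edge lies in some $B(a,r)$. In that case the squares $f_{ij}^2$, summed over $n$, give $2|p_{ij}|^2$.

Let $u=\frac12\sum_nu^n$. Since $\mu\ge\log N$, we have shown that
\begin{equation}\label{eq:margin}
e_{ij}\ge e^{-C\mu}\ \text{ on every edge},\qquad|u_i|\le e^{C\mu}.
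\end{equation}
On $B(a,r/2)$ the displacement is given by the smooth field
\begin{equation}\label{eq:sinh}
u(y)=e^{\mu a_1}\mu^{-1}\sinh\big(\mu(y-a)\big),
\end{equation}
where $\sinh$ acts on each coordinate. In particular $u_a=0$. Let $t=e^{-C'\mu}$, and let $x$ be any point within distance $t^2$ of $p-tu$ in $\real^{dN}$. By \eqref{eq:ge},
\begin{equation}\label{eq:first}
g_{ij}(x)/(2t)=e_{ij}+O(te^{C\mu}).
\end{equation}
For a large constant $C'$ this is positive by \eqref{eq:margin}, so $x\in X_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:esdp}(b)]
The hypothesis implies that of Theorem \ref{th:socp}(b), so we can use the same construction. It also gives $\mu\rho\to0$, so that each $e^{\mu\phi_n}$ changes by a factor $1+o(1)$ over distances $O(\rho)$. We look for numbers $\kappa_i\in[0,e^{C\mu}]$ such that
\begin{equation}\label{eq:kappa}
(\kappa_i-\kappa_j)^2+e^{-C\mu}\le e_{ij}\le(\kappa_i+\kappa_j)^2-e^{-C\mu},\qquad e_{ia}=\kappa_i^2,
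\end{equation}
on the edges between two sensors and on the edges at an anchor, respectively.

Put $H_i=K_3\rho\big(\sum_ne^{\mu\phi_n(p_i)}\big)^{1/2}$. By the upper bound in \eqref{eq:en}, we can fix $K_3\ge1$ so that $H_i^2\ge5e_{ij}$ whenever $i\sim j$. By the triangle inequality and the lower bound in \eqref{eq:en},
$$
(H_i-H_j)^2\le K_3^2\rho^2\sum_n\left(e^{\mu\phi_n(p_i)/2}-e^{\mu\phi_n(p_j)/2}\right)^2\le C\mu^2\rho^2e_{ij}=o(e_{ij}).
$$
By \eqref{eq:margin}, the choice $\kappa=H$ satisfies the two inequalities in \eqref{eq:kappa}. It remains to arrange the equalities at the anchors.

Consider one anchor $a$, and take it as the origin. To describe the change near $a$, measure $u$ in units of $e^{\mu a_1}$, and $H$ and $\kappa$ in units of $e^{\mu a_1/2}$. Within distance $O(\rho)$ of the origin we then have $H_i=(K_3\sqrt{2d}+o(1))\rho$, and the Jacobian of \eqref{eq:sinh} is $I+o(1)$. Let $R=(2K_3\sqrt{2d}+1)\rho$. Replace $u(y)$ by $u(y)+\psi(y/R)(y-u(y))$, where $\psi$ is a fixed smooth function equal to $1$ on $B_1$ and supported in $B_2$. The added field has Lipschitz constant $o(1)$. So each $e_{ij}$ changes by a factor $1+o(1)$, and now $u(y)=y$ on $B_R$.

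Define $\kappa_i=\min\{H_i,|p_i|\}$ for $p_i\in B_R$. Do the same at every anchor, and put $\kappa_i=H_i$ elsewhere. Then $\kappa_i=|p_i|$ for the neighbors of $a$, which gives the equality in \eqref{eq:kappa}. Also $\kappa_i=H_i$ when $R-\rho\le|p_i|<R$. So only the edges inside $B_R$ remain to be checked, and for them $e_{ij}=|p_{ij}|^2$. We have
$$
|\kappa_i-\kappa_j|\le\max\big\{|H_i-H_j|,\ \big||p_i|-|p_j|\big|\big\},\qquad\kappa_i+\kappa_j\ge\min\{H_i,\ H_j,\ |p_i|+|p_j|\}.
$$
By the bounds on distances and angles, $|p_{ij}|^2$ lies between $(|p_i|-|p_j|)^2+N^{-C}$ and $(|p_i|+|p_j|)^2-N^{-C}$. Together with the estimates for $H$, this proves \eqref{eq:kappa}.

Take $t$ and $x$ as in \eqref{eq:first}, with the modified $u$. Each sensor is adjacent to at most one anchor. Put $h_i=\sqrt{g_{ia}(x)}$ if $i$ is adjacent to an anchor $a$, and $h_i=\sqrt{2t}\,\kappa_i$ otherwise. In both cases $h_i/\sqrt{2t}=\kappa_i+O(te^{C\mu})$. For a large constant $C'$, \eqref{eq:first} and \eqref{eq:kappa} give \eqref{eq:esdp}. Hence $x\in X_E$.
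\end{proof}

The proofs are local, so they also show how the thresholds change when there are many anchors.

\begin{corollary}
Let the anchors be the points of the grid $D\cap k^{-1}\mathbb{Z}^d$, where $k=k(N)\ge2$. Assume \eqref{eq:standing}, and assume that the number of hops $L=1/(k\rho)$ between neighboring anchors tends to infinity. Then w.h.p.:
\begin{enumerate}
\item[(a)] $X_E=\{p\}$ if $\Delta\gg\sqrt L\log^dN$, and $X_E$ has nonempty interior if $\Delta\ll\sqrt{L/\log N}$;
\item[(b)] $X_+$ determines every sensor at distance at least $1/(2k)$ from the boundary of $D$ if $\Delta\gg L\log N$, and $X_+$ has nonempty interior if $\Delta\ll L/\log^2N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For exactness, restrict the network to one grid cell in (a), or to a block of $2^d$ cells in (b). Keep only its corner anchors and rescale it to $D$. The range becomes of order $1/L$. The bound $\omega\le C\rho^d\log N/\Delta$ is invariant under scaling, and it holds for all cells and blocks at once. It is the only probabilistic input of Section 4, so the proofs given there apply, with $S=[1/4,3/4]^d$ in (b).

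For the other statements, rescale $D$ by the factor $k$ and take $r=1/6$. The range becomes $1/L$. The bounds on the derivatives of $\phi_n$ are uniform in $k$, and the probability of a flat edge is still at most $C\theta\Delta/N$. The two constructions above go through with $e^{\pm Ck\mu}$ in place of $e^{\pm C\mu}$.
\end{proof}

\section{Conclusions}

On random sensor networks, simplifying the canonical dual constraint has a polynomial cost in exactness and an exponentially small cost in accuracy. With anchors $L$ hops apart, exactness requires a mean degree of about $\sqrt L$ for ESDP and about $L$ for the sign constraints, while a logarithmic degree suffices for the full constraint. On the other hand, with a fixed set of anchors, $m$ sign constraints already locate the interior sensors with an error of roughly $e^{-\Delta^2}$. In this sense the suggestion of \cite{L} fails for SNL as a statement about exact solutions, and holds as a statement about numerical ones.

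Our upper and lower bounds differ by powers of $\log N$, and we do not claim that these powers are optimal. The constants in Theorem \ref{th:det} come from a compactness argument and are not explicit. It would also be useful to extend the analysis to networks in which only part of the distances within radio range is kept, as is common in large computations.

\end{document}
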